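# When Is Pairwise Learning with Deep ReLU Networks Minimax Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Huang, Feng, Wang and Zhou proved that empirical risk minimization over anti-symmetric deep ReLU networks attains the rate $n^{-2r/(2r+d)}$, up to logarithms, for pairwise least squares regression. We determine how far this result extends. The minimax exponent is $2r/(2r+d)$ for every nontrivial anti-symmetric loss with curvature bounded above and below. Whether the networks attain it depends on how the loss compares two labels.

For losses $A(t)-t\psi(y,y')$ we prove a dichotomy. If the error of the best rank-$k$ approximation of $\psi$ decays faster than every power of $k$, the networks attain the minimax exponent for all $r$ and $d$. Otherwise they miss it for all $r$ and $d$, and for large $r/d$ their exact exponent is $2r/(2r+2d)$. The lower bound holds simultaneously for all depths, all sizes and all empirical minimizers, so no choice of network size removes it. Logistic ranking is optimal if and only if the label set is finite. Pairwise regression with a piecewise smooth loss is optimal on every bounded label range if and only if the loss is $C^\infty$.

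## 1 Introduction

In pairwise learning a predictor $f(x,x')$ compares two inputs, and a loss $\ell(f(x,x'),y,y')$ checks the comparison against their labels. Ranking, metric learning and regression on differences all have this form. The empirical risk is a U-statistic, and fast rates for its minimizers go back to Clémençon, Lugosi and Vayatis [5].

Zhou et al. [20] established an oracle inequality for general hypothesis spaces. They applied it to anti-symmetrized ReLU networks, essentially $h(x,x')-h(x',x)$, and reported two advantages. For the least squares loss the empirical minimizer nearly attains the rate $n^{-2r/(2r+d)}$, where $r$ is the smoothness and $d$ the dimension of one input. In experiments, the networks also learn interactions that no difference of scores can express.

The rate, however, rests on the least squares target being a difference of scores. For a general smooth target of $2d$ variables, the same oracle inequality yields only $n^{-2r/(2r+2d)}$. This loss could come from the statistical problem, from the analysis, or from the estimator.

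We show that it does not come from the problem, and that the loss function decides between the other two explanations. The deciding object is the *comparison kernel* $\psi(y,y')=-\partial_t\ell(0,y,y')$. If $\psi$ is close to having finite rank, a better approximation argument restores the dimension $d$. If it is not, the estimator itself is polynomially suboptimal, however its size is chosen.

The obstruction is as follows. A kernel of high rank allows the target to contain an arbitrary $m\times k$ table of signs. Such a table can be estimated with squared error $m/n$, because each label enters all the comparisons in its row. A network that represents the table, however, needs room for about $mk$ bits. It can use the same room to fit about $mk$ unrelated scores to the noise, and this forces a squared error of about $mk/n$.

**Organization of the paper.** Section 2 fixes the setting. Section 3 states the lower bound, the upper bounds and the dichotomy. Section 4 treats ranking and pairwise regression, and Section 5 concludes. All proofs are in the appendix.

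## 2 Learning Setting and Preliminaries

Let $\mathcal X=[0,1]^d$, let $\mathcal Y\subset\mathbb R$ be a Borel set, and let $(X_i,Y_i)_{i=1}^n$ be an i.i.d. sample from $\rho$. Write $\rho_X$ for the input marginal, $\rho_x$ for the law of $Y$ given $X=x$, and $\|\cdot\|$ for the norm of $L^2(\rho_X\otimes\rho_X)$. The population and empirical risks are

$$\mathcal E(f)=\mathbb E\,\ell(f(X,X'),Y,Y'),\qquad \mathcal E_z(f)=\frac1{n(n-1)}\sum_{i\ne j}\ell(f(X_i,X_j),Y_i,Y_j).$$

**Assumption 1.** The loss is Borel, and convex and $C^1$ in its first argument. It satisfies $\ell(t,y,y')=\ell(-t,y',y)$, and $\ell(0,\cdot,\cdot)$ is bounded. Put $\psi_t=-\partial_t\ell(t,\cdot,\cdot)$. The kernel $\psi=\psi_0$ is not identically zero, and for some $0<\lambda\le\Lambda$,

$$|\psi_t|\le\Lambda,\qquad \lambda(t-t')\le\psi_{t'}-\psi_t\le\Lambda(t-t')\qquad(-2\le t'\le t\le2).$$

In particular $\psi$ is anti-symmetric, and for $t,t'\in[-2,2]$,

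$$\tfrac\lambda2(t-t')^2\le\ell(t,y,y')-\ell(t',y,y')+\psi_{t'}(y,y')(t-t')\le\tfrac\Lambda2(t-t')^2.\tag{2.1}$$

For finite signed measures we write $\psi_t(\mu,\nu)=\iint\psi_t\,d\mu\,d\nu$.

*Example 1. Comparison losses.* Let $A$ be even and $C^\infty$ with $A''>0$. Let $\psi\not\equiv0$ be any bounded anti-symmetric Borel kernel. A comparison loss is

$$\ell(t,y,y')=A(t)-t\psi(y,y'),\tag{2.2}$$

up to a bounded symmetric term that does not depend on $t$. The choice $A(t)=t^2/2$ gives $\frac12(t-\psi(y,y'))^2$. Pairwise least squares is the case $\psi=y-y'$.

*Example 2. Residual losses.* Let $\mathcal Y=[-B,B]$ and $\ell(t,y,y')=\varphi(t-y+y')$. Here $\varphi$ is even, $C^1$ and piecewise smooth. That is, it has finitely many breakpoints, and away from them all derivatives exist and are bounded on bounded sets. We also require $\varphi''$ to have a positive lower bound on each bounded set. Then $\psi_t(y,y')=\varphi'(y-y'-t)$.

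Let $f_\rho(x,x')$ minimize the conditional risk over $[-2,2]$. This function is anti-symmetric. For $r\in\mathbb N$, let $\mathcal P_r$ consist of all $\rho$ for which $f_\rho$ agrees $\rho_X\otimes\rho_X$-almost everywhere with some $F$ satisfying $\|F\|_{W^{r,\infty}([0,1]^{2d})}\le1$. We may take $F$ anti-symmetric. As in [20], the marginal $\rho_X$ is unrestricted.

For $\rho\in\mathcal P_r$, convexity shows that $f_\rho$ minimizes $\mathcal E$ among all predictors. Also $\psi_{f_\rho(x,x')}(\rho_x,\rho_{x'})=0$ almost everywhere. Hence, for $|f|\le2$,

$$\tfrac\lambda2\|f-f_\rho\|^2\le\mathcal E(f)-\mathcal E(f_\rho)\le\tfrac\Lambda2\|f-f_\rho\|^2.\tag{2.3}$$

Let $\sigma(t)=t_+$, and let $\pi$ be the projection onto $[-1,1]$. A ReLU network $h:\mathbb R^{2d}\to\mathbb R$ has complexity $(L,W,U)$ if it has $L-1\ge1$ hidden layers, $U$ hidden units, and $W$ nonzero weights and biases. The output bias is always counted. Put

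$$f_h(x,x')=\pi(h(x,x'))-\pi(h(x',x)),$$

and let $\mathcal H(L,W,U)$ be the set of $f_h$ with $h$ of complexity at most $(L,W,U)$. These are the spaces of [20] with uniform bound 2. That paper counts the complexity of $f_h$ instead of $h$, which only relabels them.

**Definition 1.** A *network minimizer* is a function $f$ such that, for some triple $(L,W,U)$,

$$f\in\mathcal H(L,W,U)\quad\text{and}\quad\mathcal E_z(f)\le\inf_{\mathcal H(L,W,U)}\mathcal E_z+1/n.$$

The minimax risk is

$$R_n^*=\inf_{\hat f}\sup_{\rho\in\mathcal P_r}\mathbb E\big[\mathcal E(\hat f)-\mathcal E(f_\rho)\big].$$

We define $R_n^{\rm net}$ in the same way, with the infimum restricted to estimators that always return a network minimizer.

Thus $R_n^{\rm net}$ allows any data-dependent choice of the triple and of the minimizer. The tolerance $1/n$ guarantees that minimizers exist.

**Definition 2.** The *approximation numbers* of the comparison kernel are

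$$a_k=\inf\ \sup_{y,y'}\Big|\psi(y,y')-\sum_{i=1}^ku_i(y)v_i(y')\Big|,$$

where the infimum is over bounded Borel functions $u_i,v_i$. Their analogue for the whole family $(\psi_t)$ is

$$b_k=\inf\ \sup_{|t|\le1,\,y,y'}\Big|\psi_t(y,y')-\sum_{i=1}^kP_i(t)u_i(y)v_i(y')\Big|.$$

Here $|u_i|,|v_i|\le1$, and each $P_i$ is a polynomial of degree at most $k$ with coefficients in $[-2^k,2^k]$. A sequence *decays rapidly* if it is $O(k^{-s})$ for every $s$.

Constants $c,C,n_0$ depend only on $\ell,d,r$ unless stated otherwise, and we always take $n\ge n_0$.

## 3 Main Results

Assumption 1 is in force throughout. The first theorem provides the benchmark.

**Theorem 1.** We have

$$c\,n^{-\frac{2r}{2r+d}}\le R_n^*\le C\Big(\frac{\log n}n\Big)^{\frac{2r}{2r+d}}.$$

The upper bound is attained by minimizing $\mathcal E_z$ over a space of bounded piecewise polynomials.

The next theorem is our main lower bound. Roughly, if $\psi$ is far from rank $2k+2$, the networks behave as though the sample size were divided by $k$.

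**Theorem 2.** Put $\tilde n=n\log^2n$. Let $k$ be an integer such that

$$\log^3n\le k\le\tilde n^{\frac d{2r+2d}}\qquad\text{and}\qquad\theta:=(k/\tilde n)^{\frac r{2r+d}}\le a_{2k+2}\,k^{-4}.$$

Then there is $\rho\in\mathcal P_r$ such that, with probability at least $1/2$, every network minimizer $f$ satisfies

$$\mathcal E(f)-\mathcal E(f_\rho)\ge c\,\theta^2.$$

One distribution and one event serve for all triples $(L,W,U)$. The bound therefore applies even if an oracle who knows $\rho$ and the sample selects the size and the minimizer.

**Theorem 3.** The following bounds hold, and they are attained with deterministic triples.

(a) For every $k\ge1$, $\ R_n^{\rm net}\le C(k\log n)^Cn^{-\frac{2r}{2r+d}}+Cb_k^2$.

(b) $R_n^{\rm net}\le C(\log n)^Cn^{-\frac{2r}{2r+2d}}$.

Part (b) is what the argument of [20] gives. Part (a) needs a new approximation, because nothing is assumed about the regularity of $x\mapsto\rho_x$. Theorems 2 and 3 together classify all comparison losses.

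**Theorem 4 (Dichotomy).** Let $\ell$ have the form (2.2).

(a) If $(a_k)$ decays rapidly, then $R_n^{\rm net}=n^{-\frac{2r}{2r+d}+o(1)}$ for all $r$ and $d$.

(b) Otherwise, fix $s\ge0$ and $c'>0$ such that $a_k\ge c'k^{-s}$ for infinitely many $k$. Put $d'=\min\{d,\,r/(s+4)\}$. Then, for all $r$ and $d$,

$$R_n^{\rm net}\ge c\,(n\log^2n)^{-\frac{2r}{2r+d+d'}}\tag{3.1}$$

for infinitely many $n$, with $c$ also depending on $s$ and $c'$. In particular, if $r\ge(s+4)d$, then

$$\liminf_{n\to\infty}\frac{\log(1/R_n^{\rm net})}{\log n}=\frac{2r}{2r+2d}.$$

If $a_k\ge c'k^{-s}$ for all $k\ge1$, then (3.1) holds for all large $n$. Part (b) is valid for every loss satisfying Assumption 1.

**Remark 1.** The distribution in Theorem 2 depends on $n$, and its input marginal is uniform on a finite subset of a grid. Such marginals are covered by [20, Theorem 4] and by Theorems 1 and 3.

Atoms cannot be avoided in a statement about all sizes and all minimizers. Without them, a very large network can minimize the empirical risk with narrow spikes while staying arbitrarily close to $f_\rho$ in $L^2$. Theorem 2 makes no claim about norm penalties or early stopping.

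**Comparison with related works.** In pointwise regression, empirical minimization over ReLU networks is optimal up to logarithms [14]. Nagler [13] recently removed the logarithms, uniformly over all input distributions. Theorem 4(b) shows that the pairwise analogue fails even at the level of exponents.

For pairwise networks, [20] obtains dimension $d$ for least squares, and Huang et al. [9] obtain an upper bound with dimension $2d$ for hinge ranking. Zhou, Wang and Zhou [21] obtain dimension $d$ for metric learning with the hinge loss and finitely many labels. They use a special architecture and assume that every class probability is smooth. Their factorization through class probabilities is the closest precedent for Theorem 3(a), which allows infinitely many labels and assumes smoothness of the target only. Lei and Shi [11] treat ranking with Gaussian kernels. We know of no earlier lower bound that separates pairwise network minimizers from the minimax rate.

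That pairwise data can have effective dimension $d$ was shown by Graham, Niu and Powell [7], for kernel estimators in dyadic regression. Theorem 1 adapts this phenomenon to general losses and arbitrary marginals. Controlling a class one argument at a time, as its proof does, also appears in [12].

The classical examples of suboptimal empirical minimization [3] concern one non-Donsker class. Here the targets may be very smooth, and an entire family of VC classes fails at once. Our proof uses the principle that a large empirical gain forces a large error, as in Kur and Rakhlin [10]. It also uses VC counting for approximation lower bounds [19], memorization by bit extraction [2, 15, 18], and the maximal volume principle [6].

## 4 Optimal and suboptimal rates for concrete losses

### 4.1 Ranking

Take $\psi(y,y')=\operatorname{sgn}(y-y')$ and $A(t)=2\log(2\cosh(t/2))$. For $y\ne y'$, the loss (2.2) equals $2\log(1+e^{-t\operatorname{sgn}(y-y')})$. This is twice the logistic loss of RankNet [4]. Taking $A(t)=t^2/2$ instead gives the squared ranking loss.

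**Corollary 1.** Consider either ranking loss.

(a) If $2\le|\mathcal Y|<\infty$, then $R_n^{\rm net}\le C(\log n)^Cn^{-2r/(2r+d)}$.

(b) If $\mathcal Y$ is infinite, then (3.1) holds for all large $n$ with $d'=\min\{d,r/4\}$. For $r\ge4d$, the risk $R_n^{\rm net}$ has order $n^{-2r/(2r+2d)}$ up to logarithms.

### 4.2 Pairwise regression

**Corollary 2.** Let $\ell=\varphi(t-y+y')$ be as in Example 2.

(a) If $\varphi\in C^\infty(\mathbb R)$, then $R_n^{\rm net}=n^{-2r/(2r+d)+o(1)}$.

(b) Suppose $\varphi^{(s)}$ is the first derivative that jumps at some $u_0\in(-2B,2B)$. Then (3.1) holds for all large $n$ with $d'=\min\{d,r/(s+4)\}$.

So one jump in a derivative of any order destroys optimality. For general kernels, however, the criterion is rank and not smoothness. The nowhere differentiable kernel $\sum_{j\ge1}2^{-j}\sin(4^j(y-y'))$ has $a_{2k}\le2^{-k}$, and it falls under Theorem 4(a).

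| Loss (with $u=t-y+y'$) | Exponent of $R_n^{\rm net}$ |
|---|---|
| Least squares $u^2$ [20] | $2r/(2r+d)$ |
| $\log\cosh u$ | $2r/(2r+d)$ |
| Logistic ranking, finitely many labels | $2r/(2r+d)$ |
| Logistic ranking, real labels, $r\ge4d$ | $2r/(2r+2d)$ |
| $u^2+\lvert u\rvert^3$, $r\ge7d$ | $2r/(2r+2d)$ |

*Table 1. The minimax exponent is $2r/(2r+d)$ in every row.*

## 5 Conclusion

Among comparison losses, the optimality theorem of [20] extends exactly to those whose kernel has rapidly decaying approximation numbers. For all the others the estimator is polynomially suboptimal. For smooth enough targets, the exponent $2r/(2r+2d)$ given by the oracle inequality is then exact, so no sharper analysis can improve it. We have not determined the exact exponent in Theorem 4(b) for small $r/d$, and we have not treated losses without curvature, such as the hinge loss.

## References

[1] P. L. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20, 2019.

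[2] P. L. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.

[3] L. Birgé, P. Massart. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97, 1993.

[4] C. Burges et al. Learning to rank using gradient descent. *ICML*, 2005.

[5] S. Clémençon, G. Lugosi, N. Vayatis. Ranking and empirical minimization of U-statistics. *Ann. Statist.* 36, 2008.

[6] S. A. Goreinov, E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* 280, 2001.

[7] B. S. Graham, F. Niu, J. L. Powell. Minimax risk and uniform convergence rates for nonparametric dyadic regression. arXiv:2012.08444.

[8] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[9] S. Huang, J. Zhou, H. Feng, D.-X. Zhou. Generalization analysis of pairwise learning for ranking with deep neural networks. *Neural Computation* 35, 2023.

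[10] G. Kur, A. Rakhlin. On the minimal error of empirical risk minimization. arXiv:2102.12066.

[11] G. Lei, L. Shi. Pairwise ranking with Gaussian kernels. arXiv:2304.03185.

[12] R. Livni, Y. Mansour. Graph-based discriminators: sample complexity and expressiveness. *NeurIPS*, 2019.

[13] T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

[14] J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48, 2020.

[15] Z. Shen, H. Yang, S. Zhang. Deep network approximation characterized by number of neurons. *Commun. Comput. Phys.* 28, 2020.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] A. W. van der Vaart, J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[18] G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.

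[19] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

[20] J. Zhou, S. Huang, H. Feng, P. Wang, D.-X. Zhou. Fine-grained analysis of non-parametric estimation for pairwise learning. *IEEE Trans. Neural Netw. Learn. Syst.*; arXiv:2305.19640.

[21] J. Zhou, P. Wang, D.-X. Zhou. Generalization analysis with deep ReLU networks for metric and similarity learning. arXiv:2405.06415.

# Appendix

## A Proofs for the lower bound

Fix labels $y_+,y_-$ with $\beta=\psi(y_+,y_-)>0$. Put $\mu_0=\frac12(\delta_{y_+}+\delta_{y_-})$ and $\tau=\beta/(6\Lambda)\le1/6$.

We identify a predictor $f$ with the matrix $(f(X_i,X_j))_{i,j}$. We write $\langle G,G'\rangle_n=n^{-2}\sum_{i,j}G_{ij}G'_{ij}$, with norm $\|\cdot\|_n$. Anti-symmetric predictors vanish on the diagonal.

### A.1 Label distributions that realize arbitrary signs

**Lemma 1.** Let $k\ge1$ and $0<\epsilon\le c\,a_{2k+2}k^{-4}$, with $c$ small enough. There are probability measures $\mu_\omega$, $\omega\in\{\pm1\}^k$, and $\nu_1,\dots,\nu_k$ on $\mathcal Y$, each at least $(1-\tau)\mu_0$, such that

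$$\psi(\mu_\omega,\mu_{\omega'})=\psi(\nu_j,\nu_{j'})=0,\qquad\psi(\mu_\omega,\nu_j)=\epsilon\,\omega_j.$$

*Proof.* We first find a well-conditioned submatrix of $\psi$. Let $D_0=1$. Let $D_j$ be the supremum of $|\operatorname{Pf}\Psi|$ over all matrices $\Psi=(\psi(y_i,y_l))_{i,l\le2j}$, where $\operatorname{Pf}$ is the Pfaffian.

Suppose $\Psi$ is invertible, and put $w(y)=(\psi(y_i,y))_{i\le 2j}$. By the Schur complement formula, adjoining two labels $y,y'$ multiplies the Pfaffian by

$$\psi(y,y')+w(y)^\top\Psi^{-1}w(y').$$

The second term is a kernel of rank at most $2j$. Hence $a_{2j}\le D_{j+1}/D_j$ whenever $D_j>0$.

Put $a=a_{2k+2}>0$ and $K=2k+4$. Since $(a_j)$ is nonincreasing, induction gives $D_1,\dots,D_{k+2}>0$ and $D_{k+2}\ge aD_{k+1}$. Choose $K$ labels with $|\operatorname{Pf}\Psi|\ge D_{k+2}/2$. Up to sign, each off-diagonal entry of $\Psi^{-1}$ is a Pfaffian of order $K-2$ divided by $\operatorname{Pf}\Psi$. So the entries of $\Psi^{-1}$ have modulus at most $2/a$, and all singular values of $\Psi$ are at least $\gamma=a/(2K)$.

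Identify $\mathbb R^K$ with the signed measures on these labels. Let $\bar\mu$ be $(1-\tau)\mu_0$ plus mass $\tau/K$ at each of them. Let $P$ be the orthogonal projector onto

$$E=\Big\{w\in\mathbb R^K:\ \sum_iw_i=0,\ \psi(\bar\mu,w)=0\Big\}.$$

The space $E\cap\Psi^{-1}E$ has dimension at least $K-4=2k$, and $P\Psi P=\Psi$ on it. So the skew-symmetric matrix $P\Psi P$ has at least $2k$ singular values that are at least $\gamma$. Its normal form gives orthonormal vectors $e_1,e_1',\dots,e_k,e_k'\in E$ with

$$e_i^\top\Psi e_j=e_i'^\top\Psi e_j'=0,\qquad e_i^\top\Psi e_j'=\gamma_j\mathbf 1_{[i=j]},\qquad\gamma_j\ge\gamma.$$

Define

$$\nu_j=\bar\mu+\frac\tau Ke_j',\qquad\mu_\omega=\bar\mu+\frac{K\epsilon}\tau\sum_{j=1}^k\frac{\omega_j}{\gamma_j}e_j.$$

Both perturbations have Euclidean norm at most $\tau/K$ if $\epsilon\le\tau^2a/(2K^3\sqrt k)$, which our hypothesis ensures. These are therefore probability measures that dominate $(1-\tau)\mu_0$. The identities follow from $\psi(\bar\mu,\bar\mu)=0$ and the definition of $E$. ∎

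For $q\in\mathbb N$ and $z\in\{0,\dots,q-1\}^d$, we call $Q_z=(z+[0,1/2]^d)/q$ a *cluster*.

**Lemma 2.** Suppose $\rho_X$ is supported on the clusters, and $\rho_x=\mu^z$ for $x\in Q_z$. Suppose $|\psi(\mu^z,\mu^{z'})|\le cq^{-r}$ for all $z,z'$, with $c$ small enough. Then $\rho\in\mathcal P_r$. On $Q_z\times Q_{z'}$, the function $f_\rho$ is a constant lying between $\psi(\mu^z,\mu^{z'})/\Lambda$ and $\psi(\mu^z,\mu^{z'})/\lambda$.

*Proof.* The function $t\mapsto\psi_t(\mu^z,\mu^{z'})$ has slopes in $[-\Lambda,-\lambda]$. So its zero $t_{zz'}$ lies in the stated range. Take a smooth function $\zeta$ equal to 1 on $[0,1/2]^d$ and supported in $(-1/4,3/4)^d$. The terms of

$$F(x,x')=\sum_{z,z'}t_{zz'}\,\zeta(qx-z)\,\zeta(qx'-z')$$

have disjoint supports. Hence $\|F\|_{W^{r,\infty}}\le Cq^r\max|t_{zz'}|\le1$. ∎

### A.2 Capacity of the networks

If a hidden unit has zero bias and zero incoming weights, delete it, and repeat. If a layer becomes empty, then $f_h=0$. Otherwise we call the resulting network *pruned*. Its complexity satisfies

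$$L-1\le U\le W\le C_dU^2,\qquad\text{and }W\le C_dU\text{ if }L=2.\tag{A.1}$$

The next two lemmas show that the product $LW$ measures capacity for every shape of network. Their constants depend only on $d$.

**Lemma 3.** For $J\ge2$, let $\mathcal G_J$ consist of 0 and all $f_h$ for which $h$ satisfies $LW\le J$. Then $\operatorname{Pdim}(\mathcal G_J)\le CJ\log J$.

*Proof.* We may assume $h$ is pruned. There are at most $\exp(CJ\log J)$ choices for the widths and the positions of the nonzero parameters. For each choice, $f_h$ is computed by a fixed architecture with $O(W)$ parameters and $L+O(1)$ layers. Such an architecture has pseudo-dimension $O(LW\log(2W))$ by [1]. By Sauer's lemma, a union of $N$ classes of pseudo-dimension at most $V$ has pseudo-dimension $O(V+\log N)$. ∎

**Lemma 4.** There is a constant $C_1$ with the following property. Let $\mathcal A\subset\mathcal X$ consist of $M$ points that some linear form maps injectively into $\{0,\dots,2^dM-1\}$. Let $(L,W,U)$ satisfy (A.1) and $LW\ge C_1M$. Then for all $\chi:\mathcal A\to\{0,1\}$ and $t\in[0,1]$, some element of $\mathcal H(L,W,U)$ equals $t(\chi(x)-\chi(x'))$ on $\mathcal A^2$.

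*Proof.* Put $J=2^dM$. It suffices to compute prescribed bits $\chi_z$ from integers $0\le z<J$. Absorbing the linear form multiplies the number of first-layer weights by at most $d$. Tables below are padded with zeros.

On integers, $\mathbf 1_{[z\ge i]}=\sigma(z-i+1)-\sigma(z-i)$. Suppose $z=Ta+b$ with $0\le b<T$ and $0\le a<D$. Then one hidden layer of $O(D)$ units makes $b$ and every function of $a$ available as affine combinations. This gives three constructions, with a common constant $C_0\ge1$.

(i) Taking $T=1$ and $D=J$ computes $\chi_z$ with complexity at most $(2,C_0M,C_0M)$.

(ii) Take $T=D=\lceil\sqrt J\rceil$ and $H(u)=\sigma(u+1)-2\sigma(u)+\sigma(u-1)$. Any numbers $y_z\in[0,1]$ satisfy

$$y_{Da+b}=\sum_{j=0}^{D-1}H\big(2(b-j)+1-y_{Da+j}\big).$$

This computes $y_z$ with complexity at most $(3,C_0M,C_0\sqrt M)$.

(iii) Let $T\ge1$ be arbitrary, and take $D=\lceil\sqrt{J/T}\rceil$. Divide $z$ by $TD$, and then divide the remainder by $T$. Two layers of width $O(D)$ thus give $a=\lfloor z/T\rfloor$ and $b=z-Ta$. Construction (ii), applied to $a<D^2$, then gives

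$$y=\sum_{j<T}\chi_{Ta+j}2^{-j-1}.$$

For $j=0,\dots,T-1$, compute $\xi=\mathbf 1_{[2^Ty\ge2^{T-1}]}$, replace $y$ by $2y-\xi$, and add $\sigma(\xi-|b-j|)$ to a running sum. The number $2^Ty$ is always an integer, so each round has constant size. The final sum is $\chi_z$. The complexity is at most

$$\big(C_0T,\ C_0(M/T+T),\ C_0(\sqrt{M/T}+T)\big).$$

Now let $C_1$ be large. If $L=2$, construction (i) fits within $(L,W,U)$ by (A.1). If $3\le L<4C_0$, then $W\ge C_1M/(4C_0)$ and $U\ge\sqrt{W/C_d}$, so (ii) fits.

If $L\ge4C_0$, use (iii) with $T=\lfloor L/(4C_0)\rfloor$. It fits because

$$C_0T\le L/4\le U/2\le W/2,\qquad M/T\le8C_0W/C_1\le8C_0C_dU^2/C_1.\qquad∎$$

### A.3 A variance bound

**Lemma 5.** Condition on the inputs. Let $\Xi$ be an $n\times n$ matrix whose $(i,j)$ entry is a function of $(Y_i,Y_j)$ bounded by $\Lambda$. For any fixed orthogonal projector $\Pi$ of rank $J$,

$$\mathbb E\|\Pi(\Xi-\mathbb E\Xi)\Pi\|_n^2\le8\Lambda^2J/n.$$

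*Proof.* Let $\mathbf e_i$ be the $i$th coordinate vector. Resampling $Y_i$ changes $\Xi$ by $\mathbf e_iw^\top+w'\mathbf e_i^\top$, where $\|w\|_2,\|w'\|_2\le2\Lambda\sqrt n$. So $\Pi\Xi\Pi$ changes by at most $4\Lambda\sqrt n\,\|\Pi\mathbf e_i\|_2$ in Frobenius norm. Apply the Efron–Stein inequality to each entry, sum, and use $\sum_i\|\Pi\mathbf e_i\|_2^2=J$. ∎

### A.4 Proof of Theorem 2

**Step 1: the distribution.** We choose a small constant $c_0$, then a small constant $c_1$, and finally $n_0$. Put

$$q=2\lceil\theta^{-1/r}\rceil,\qquad m=q^d,\qquad p=\big\lfloor(c_0k/\log^2n)^{1/d}\big\rfloor,$$

$$M=mp^d,\qquad\eta=\sqrt{M/n},\qquad\epsilon=c_1\theta.$$

The hypotheses give $p\ge1$, $\theta\le\tilde n^{-r/(2r+2d)}$, $k\le\theta^{-d/r}$ and $k\theta^{-d/r}=\tilde n\theta^2$. Therefore

$$m\ge2k,\qquad M\log^2n\le c_0mk,\qquad\eta^2\asymp c_0\theta^2.$$

In particular $M\to\infty$, and $n/M$ grows at least like a power of $n$.

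Let $\rho_X$ be uniform on the $M$ points

$$\mathcal A=\Big\{\frac{2pz+w}{2pq}:\ z\in\{0,\dots,q-1\}^d,\ w\in\{0,\dots,p-1\}^d\Big\}.$$

Each of the $m$ clusters contains $p^d$ of them. The form $x\mapsto\sum_{i=1}^d(2pq)^ix_i$ meets the requirement of Lemma 4.

Call half of the clusters *rows*. From the other half, form $k$ disjoint *columns*, each made of $\lfloor m/(2k)\rfloor\ge m/(4k)$ clusters. Given a sign matrix $\omega\in\{\pm1\}^{(m/2)\times k}$, assign label laws from Lemma 1. Row $i$ receives $\mu_{\omega_{i\cdot}}$, column $j$ receives $\nu_j$, and unused clusters receive $\nu_1$.

For small $c_1$, Lemmas 1 and 2 apply and $\epsilon\le\eta$. Thus $\rho\in\mathcal P_r$ and $\|f_\rho\|\le\epsilon/\lambda$. Moreover,

$$\omega_{ij}f_\rho\ge\epsilon/\Lambda\quad\text{on the block (row }i)\times(\text{column }j).\tag{A.2}$$

There are $N=mk/2$ blocks. They have equal mass, and their total mass is at least $1/8$.

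**Step 2: small networks miss the table.** Give a function $f$ the sign $+1$ where $f>0$, and $-1$ elsewhere. By Lemma 3 and Sauer's lemma, $\mathcal G_{C_1M}$ has at most

$$\exp(CM\log^2n)\le\exp(2Cc_0N)$$

sign patterns on $\mathcal A^2$, where $C$ depends only on $d$.

Fix a pattern, and let $s_{ij}\in[-1,1]$ be its average on block $(i,j)$. For uniformly random $\omega$, Hoeffding's inequality gives

$$\mathbb P\Big(\sum_{i,j}\omega_{ij}s_{ij}>N/2\Big)\le e^{-N/8}.$$

Choose $c_0<1/(16C)$. By the union bound we can fix $\omega$ such that this sum is at most $N/2$ for every pattern. Each pattern then disagrees with $\omega$ on at least a quarter of the mass of the blocks. By (A.2),

$$\|f-f_\rho\|^2\ge\frac{\epsilon^2}{32\Lambda^2}\qquad\text{for all }f\in\mathcal G_{C_1M}.\tag{A.3}$$

**Step 3: the noise.** By Chernoff's bound, with probability $1-o(1)$ each $x\in\mathcal A$ occurs $n_x\in[n/(2M),2n/M]$ times. Condition on such inputs. Then $\|f\|_n\le2\|f\|$ for every $f$.

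Put $\Xi_{ij}=\psi(Y_i,Y_j)$, so that $|\mathbb E\Xi_{ij}|\le\epsilon\le\eta$. Let $\Pi$ project onto the vectors of the form $(u(X_i))_{i\le n}$. It has rank $M$, and $f=\Pi f\Pi$ for every predictor $f$. By Lemma 5 and Markov's inequality, with probability at least $7/8$,

$$\langle\Xi,f\rangle_n\le\|\Pi\Xi\Pi\|_n\|f\|_n\le2(8\Lambda+1)\,\eta\,\|f\|\qquad\text{for all }f.\tag{A.4}$$

We next show that a difference of binary scores attains this order. Define

$$R_x=\sum_{i:X_i=x}\frac1n\sum_j\Xi_{ij},\qquad\chi(x)=\mathbf 1_{[R_x>0]},\qquad f^\chi(x,x')=\chi(x)-\chi(x').$$

Anti-symmetry gives $\sum_xR_x=0$, and hence

$$\langle\Xi,f^\chi\rangle_n=\frac2n\sum_x\chi(x)R_x=\frac1n\sum_x|R_x|.$$

Let $g(y)=\frac1n\sum_j\psi(\delta_y,\rho_{X_j})$ and $G_x=\sum_{i:X_i=x}g(Y_i)$. Given $Y_i$, the entries $\Xi_{ij}$ with $j\ne i$ are independent. Thus $\mathbb E|\frac1n\sum_j\Xi_{ij}-g(Y_i)|\le2\Lambda/\sqrt n$, and so

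$$\mathbb E\,\frac1n\sum_x|R_x-G_x|\le\frac{2\Lambda}{\sqrt n}=\frac{2\Lambda\eta}{\sqrt M}.\tag{A.5}$$

Every $\rho_x$ dominates $(1-\tau)\mu_0$. Therefore

$$g(y_+)-g(y_-)\ge(1-\tau)\beta-2\tau\Lambda\ge\beta/2,$$

and $\operatorname{Var}g(Y_i)\ge c$. Let $Z$ be the difference of two independent copies of $G_x$. Then $\mathbb EZ^2\ge cn_x$ and $\mathbb EZ^4\le Cn_x^2$. Hölder's inequality gives

$$2\,\mathbb E|G_x|\ge\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge c\sqrt{n_x}.$$

The $G_x$ are independent. So $\frac1n\sum_x|G_x|$ has mean at least $c\eta$ and variance at most $\Lambda^2/n=\Lambda^2\eta^2/M$. Apply Chebyshev's inequality to this sum and Markov's inequality to (A.5). With probability $1-O(M^{-1/2})$ we obtain

$$\langle\Xi,f^\chi\rangle_n\ge c_2\eta,\tag{A.6}$$

where $c_2$ depends only on $\ell$. For $n\ge n_0$, the bounds (A.4) and (A.6) hold together with unconditional probability at least $1/2$.

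**Step 4: large networks fit the noise.** Work on this event, and let $f=f_h$ be a network minimizer for some space $\mathcal H$. If $f\in\mathcal G_{C_1M}$, then (A.3) applies.

Otherwise, the pruned version of $h$ has $LW>C_1M$. By Lemma 4, $\mathcal H$ contains a function equal to $tf^\chi$ on $\mathcal A^2$, where $t=c_2\eta/\Lambda\le1$. Both sides of (2.1) at $t'=0$, together with (A.6), give

$$-\langle\Xi,f\rangle_n\le\frac{n-1}n\big(\mathcal E_z(f)-\mathcal E_z(0)\big)\le-tc_2\eta+\frac{\Lambda t^2}2+\frac1n=-\Big(\frac{c_2^2}{2\Lambda}-\frac1M\Big)\eta^2.$$

By (A.4) it follows that $\|f\|\ge c_3\eta$, with $c_3$ depending only on $\ell$. Choose $c_1$ so small that $\epsilon/\lambda\le c_3\eta/2$. Then $\|f-f_\rho\|\ge c_3\eta/2$.

In both cases $\|f-f_\rho\|^2\ge c\theta^2$, and (2.3) completes the proof. ∎

## B Proofs for the minimax rate and the upper bounds

We use two standard facts.

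**(F1)** Let a class of functions be bounded by 4 and have pseudo-dimension at most $V$, where $V\ge1$. Let $P_N$ be the empirical measure of $N\ge2$ independent draws from $P$. The class has a $1/N$-net in $L^2(P_N)$ of log-cardinality at most $CV\log N$ [17, Theorem 2.6.7]. Integrating the tail bound of [8, Theorem 11.2] gives

$$\mathbb E\sup_g(Pg^2-8P_Ng^2)_+\le CV\log N/N.$$

**(F2)** Let $0<\epsilon<1/2$. Each function in the unit ball of $W^{r,\infty}([0,1]^{2d})$ is uniformly within $\epsilon$ of a ReLU network with depth $C\log(1/\epsilon)$ and $C\epsilon^{-2d/r}\log^2(1/\epsilon)$ weights and units. Multiplication on $[-1,1]^2$ needs $C\log^2(1/\epsilon)$ weights and units. These are Theorem 1 and Proposition 3 of [19], with one extra logarithm for removing skip connections.

We call the $q^d$ cubes of side $1/q$ that partition $\mathcal X$ *cells*. They are half-open, except at the boundary of $\mathcal X$.

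### B.1 Proof of Theorem 1

*Upper bound.* Let $q=\lceil(n/\log n)^{1/(2r+d)}\rceil$. Let $\mathcal V$ be the space of functions that are polynomials of degree less than $r$ on each cell, so that $\dim\mathcal V\le Cq^d$. Let $\hat f$ minimize $\mathcal E_z$ over the anti-symmetric elements of $\mathcal V\otimes\mathcal V$ bounded by 2. Taylor expansion and anti-symmetrization give such an element $f^\circ$ with $\|f^\circ-F\|_\infty\le Cq^{-r}$.

Put $g=\hat f-f^\circ$ and $\Xi_{ij}=\psi_{F(X_i,X_j)}(Y_i,Y_j)$. Given the inputs, $\Xi$ has mean zero. From $\mathcal E_z(\hat f)\le\mathcal E_z(f^\circ)$ and (2.1),

$$\tfrac\lambda2\|\hat f-F\|_n^2\le\langle\Xi,g\rangle_n+\tfrac\Lambda2\|f^\circ-F\|_n^2.$$

Let $\Pi$ project onto $\{(u(X_i))_i:u\in\mathcal V\}$. Since $g=\Pi g\Pi$, we get $\|g\|_n^2\le C(\|\Pi\Xi\Pi\|_n^2+q^{-2r})$. Lemma 5 then yields $\mathbb E\|g\|_n^2\le C(q^d/n+q^{-2r})$.

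Let $\Delta$ be the supremum in (F1) for the class $\{u\in\mathcal V:|u|\le4\}$ and the sample $X_1,\dots,X_n$. All sections $g(\cdot,x')$ and $g(x,\cdot)$ belong to this class. Replacing one variable at a time gives

$$\|g\|^2\le64\|g\|_n^2+9\Delta.$$

Since $\mathbb E\Delta\le Cq^d\log n/n$, the bound follows from (2.3).

*Lower bound.* Clipping to $[-2,2]$ does not increase the risk, so we may assume $|\hat f|\le2$. Let $q=\lceil n^{1/(2r+d)}\rceil$, $m=q^d-1$ and $\epsilon=cn^{-r/(2r+d)}$. Put mass $1/2$ at the origin, with label law $\mu_0$. Put mass $1/(2m)$ at each other point $z/q$, $z\in\{0,\dots,q-1\}^d$, with label law

$$\mu_0+\omega_z\epsilon(\delta_{y_+}-\delta_{y_-}),\qquad\omega_z\in\{\pm1\}.$$

For small $c$, Lemma 2 gives $\rho\in\mathcal P_r$ and $\omega_zf_\rho(z/q,0)\ge\beta\epsilon/\Lambda$. Each wrong sign of $\hat f(z/q,0)$ therefore adds at least a constant times $\epsilon^2/m$ to $\|\hat f-f_\rho\|^2$.

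Two sample laws that differ in one sign have Kullback–Leibler divergence at most $Cn\epsilon^2/m\le1$. By Assouad's lemma [16, Theorem 2.12], the worst-case expected number of wrong signs is at least a constant times $m$. Now apply (2.3). ∎

### B.2 Proof of Theorem 3

The next lemma is an in-expectation form of [20, Theorem 2] for approximate minimizers. We include a proof for completeness.

**Lemma 6.** Let $\rho\in\mathcal P_r$. Let $\hat f$ minimize $\mathcal E_z$ within $1/n$ over a class $\mathcal H$ that is bounded by 2 and has pseudo-dimension at most $V$, where $V\ge1$. Then

$$\mathbb E\|\hat f-f_\rho\|^2\le C\Big(\frac{V\log n}n+\inf_{f\in\mathcal H}\|f-f_\rho\|^2\Big).$$

*Proof.* Put

$$\Gamma=\sup_{f\in\mathcal H}\Big\{\tfrac\lambda{32}\|f-f_\rho\|^2-\mathcal E_z(f)+\mathcal E_z(f_\rho)\Big\}.$$

For each $f\in\mathcal H$ we have $\frac\lambda{32}\|\hat f-f_\rho\|^2\le\Gamma+\mathcal E_z(f)-\mathcal E_z(f_\rho)+1/n$. By (2.3), it suffices to show $\mathbb E\Gamma\le CV\log n/n$.

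A U-statistic is an average, over permutations, of empirical means $P_N$ over $N=\lfloor n/2\rfloor$ independent pairs. Write $g=f-f_\rho$ and $\xi=\psi_{f_\rho(X,X')}(Y,Y')$. Jensen's inequality and (2.1) give

$$\mathbb E\Gamma\le\tfrac\lambda{32}\,\mathbb E\sup_g(Pg^2-8P_Ng^2)+\mathbb E\sup_gP_N\big(\xi g-\tfrac\lambda4g^2\big).$$

The first term is bounded by (F1). For the second, condition on the inputs and pass to the net in (F1), at a cost $C/N$. The variable $\xi$ is conditionally centered and bounded by $\Lambda$. With $\alpha=\lambda/(2\Lambda^2)$, Hoeffding's lemma gives

$$\mathbb E\exp\big(\alpha NP_N(\xi g-\tfrac\lambda4g^2)\big)\le1.$$

So the expected maximum over the net is at most $CV\log N/(\alpha N)$. ∎

**Lemma 7.** Let $\rho\in\mathcal P_r$, $k\ge1$ and $\epsilon=n^{-r/(2r+d)}$. There is a triple, independent of $\rho$, with $LW\le C(k\log n)^C\epsilon^{-d/r}$ and

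$$\inf_{f\in\mathcal H(L,W,U)}\|f-f_\rho\|\le C(\epsilon+b_k).$$

*Proof.* Let $q=\lceil\epsilon^{-1/r}\rceil$. The network will store $O(k)$ numbers per cell, and reconstruct the target on each pair of cells from them.

**Step 1: interpolation nodes.** There is a countable set $S\subset\mathcal X$ with two properties. First, $\psi_{F(x,x')}(\rho_x,\rho_{x'})=0$ for all $x,x'\in S$. Second, for each cell $Q$, $\rho_X$-almost every point of $Q$ lies in the closure of $S\cap Q$. Indeed, an infinite i.i.d. sequence from $\rho_X$ has both properties almost surely. For $x=x'$, the first follows from anti-symmetry.

Let $v(x)\in\mathbb R^D$ list the monomials of degree less than $r$. From the set

$$v(S\cap Q)\cup\{\epsilon\mathbf e_1,\dots,\epsilon\mathbf e_D\}$$

choose a basis whose determinant has at least half the supremal modulus. By Cramer's rule, every vector of the set has coordinates of modulus at most 2 in this basis. Discarding the basis vectors of the form $\epsilon\mathbf e_l$ gives

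$$v(x)=\sum_{j=1}^Dp_{Qj}(x)\,v(x_{Qj})+O(\epsilon),\qquad|p_{Qj}(x)|\le2,$$

for almost every $x\in Q$. Here $x_{Qj}\in S\cap Q$, and $p_{Qj}$ is a polynomial of degree less than $r$ with coefficients of modulus at most $2/\epsilon$. For a discarded index we set $p_{Qj}=0$ and take any $x_{Qj}\in S$.

On a product of cells $Q\times Q'$, Taylor's theorem gives $F(x,x')=v(x)^\top Gv(x')+O(\epsilon)$, where $G$ has bounded entries. Hence, almost everywhere on $Q\times Q'$,

$$F(x,x')=\sum_{j,j'}p_{Qj}(x)\,p_{Q'j'}(x')\,F(x_{Qj},x_{Q'j'})+O(\epsilon).\tag{B.1}$$

**Step 2: values at the nodes.** Choose $P_i,u_i,v_i$ in Definition 2 with error at most $b_k+\epsilon$. For two nodes $x,x'$, put $\kappa(t)=\psi_t(\rho_x,\rho_{x'})$. On $[-1,1]$, this function is within $b_k+\epsilon$ of

$$\sum_{i=1}^kP_i(t)\int u_i\,d\rho_x\int v_i\,d\rho_{x'}.\tag{B.2}$$

This is a fixed polynomial in $t$ and $2k$ moments, all lying in $[-1,1]$. It has $O(k^2)$ monomials, degree $O(k)$, and coefficients of modulus at most $2^k$. Use the multiplication network of (F2) with accuracy $\epsilon2^{-Ck}$, clipping after each product. This evaluates (B.2) within $\epsilon$ by a network of size $C(k\log n)^C$. Call its output $\tilde\kappa(t)$.

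By Assumption 1, $t\mapsto\pi(t+\kappa(t)/\Lambda)$ is a contraction of $[-1,1]$ with factor $1-\lambda/\Lambda$. Its fixed point is $F(x,x')$. Thus $O(\log n)$ iterations of $t\mapsto\pi(t+\tilde\kappa(t)/\Lambda)$, started at 0, return $F(x,x')$ within $C(b_k+\epsilon)$.

**Step 3: the network.** Give each cell $Q$ a record of $O(k)$ numbers in $[-1,1]$. It lists the moments at the nodes $x_{Qj}$ and the coefficients of the polynomials $\epsilon p_{Qj}/2$.

The sum in (B.1) is a polynomial in $x$, $x'$, these coefficients and the node values. It has bounded degree, a bounded number of terms, and coefficients $O(\epsilon^{-2})$. By Step 2 and (F2), one network of size $C(k\log n)^C$ therefore maps $x$, $x'$ and the two records to $F(x,x')/2$, with error $C(b_k+\epsilon)$ almost everywhere.

The records are linear combinations of the cell indicators, which costs $O(kq^d)$ weights. Each cell indicator is a pointwise limit of networks of constant size, because

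$$\mathbf 1_{[u\ge0]}=\lim_{j\to\infty}\big(\sigma(ju+1)-\sigma(ju)\big),\qquad\mathbf 1_{I_1\times\dots\times I_d}(x)=\sigma\Big(\sum_i\mathbf 1_{I_i}(x_i)-d+1\Big).$$

We obtain networks $h_j$ of the stated complexity whose pointwise limit is within $C(b_k+\epsilon)$ of $F/2$ almost everywhere. Since $F$ is anti-symmetric and $|F|\le1$, dominated convergence gives $\limsup_j\|f_{h_j}-F\|\le C(b_k+\epsilon)$. ∎

*Proof of Theorem 3.* Part (a) follows from Lemmas 3, 6 and 7 and (2.3). For part (b), replace Lemma 7 by (F2), applied to $F/2$ with $\epsilon=n^{-r/(2r+2d)}$. ∎

## C Proofs for the dichotomy and its applications

We use the following properties of Chebyshev expansions on a box. A $C^\infty$ function has bounded coefficients, and its truncation errors decay rapidly. For a function analytic near the box they decay exponentially. The monomial coefficients of the $j$th Chebyshev polynomial have modulus at most $3^j$.

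*Proof of Theorem 4.* (a) Let $j=\lfloor k/2\rfloor$. Take an approximant of $\psi$ of rank at most $j$, with error arbitrarily close to $a_j$. We may assume it is bounded by $3\Lambda$. Choose an Auerbach basis, for the supremum norm, of the span of its factors in $y$. This writes it as $\sum_{i\le j}3\Lambda\,u_i(y)v_i(y')$ with $|u_i|,|v_i|\le1$.

Since $\psi_t=\psi-A'(t)$, one more term suffices, namely the Chebyshev truncation of $-A'$ of degree $j$. Its coefficients are at most $C3^j\le2^k$ for large $k$. Hence $b_k$ is at most $a_j$ plus the truncation error, so $(b_k)$ decays rapidly.

Apply Theorem 3(a) with $k=\lceil n^\alpha\rceil$ and $\alpha>0$ arbitrarily small. Theorem 1 gives the matching lower bound.

(b) By monotonicity, $a_{2k+2}\ge c''k^{-s}$ for infinitely many $k$, with some $c''>0$. Fix a large constant $C_2\ge1$, and consider pairs $(k,n)$ with such a $k$ and

$$C_2\,k^{(2r+d+d')/d'}\le\tilde n\le2C_2\,k^{(2r+d+d')/d'}.\tag{C.1}$$

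For large $k$, these pairs satisfy $\log^3n\le k\le\tilde n^{d/(2r+2d)}$, since $d'\le d$. Since $r/d'\ge s+4$, they also satisfy

$$\theta\le C_2^{-r/(2r+d)}k^{-r/d'}\le a_{2k+2}k^{-4}.$$

Moreover $\theta^2\asymp k^{-2r/d'}\asymp\tilde n^{-2r/(2r+d+d')}$. So Theorem 2 gives (3.1).

Every large $k$ admits an $n$ satisfying (C.1), and every large $n$ admits a $k$ satisfying (C.1). This proves both the statement for infinitely many $n$ and the statement for all large $n$. When $d'=d$, Theorem 3(b) gives the matching upper bound. The form (2.2) was not used. ∎

*Proof of Corollary 1.* If $\mathcal Y$ is finite, then $a_k=0$ for $k\ge|\mathcal Y|$. Since $A'$ is analytic, the preceding proof shows that $b_k$ decays exponentially. Take $k=\lceil C\log n\rceil$ in Theorem 3(a).

If $\mathcal Y$ is infinite, the infinitely many functions $\operatorname{sgn}(y-\cdot)$ are at mutual uniform distance at least 1. A bounded subset of a finite-dimensional space is totally bounded, so $a_k\ge1/2$ for all $k$. Apply Theorem 4(b) with $s=0$, and Theorem 3(b). ∎

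*Proof of Corollary 2.* (a) Expand $\varphi'(y-y'-t)$ in tensor Chebyshev polynomials on $[-B,B]^2\times[-1,1]$. Keep the terms of degree less than $\lfloor k^{1/3}\rfloor$ in each variable. For large $k$ this approximant is admissible in the definition of $b_k$, so $(b_k)$ decays rapidly. Conclude as in Theorem 4(a).

(b) By Theorem 4(b), it suffices to show $a_k\ge ck^{-s}$ for all $k\ge1$. Here $s\ge2$. For some $J\ne0$ and some polynomial $P$ of degree less than $s$,

$$\varphi'(u_0+v)=P(v)+Jv_+^{s-1}+O(|v|^s).$$

Let $h=\alpha/(k+1)$ with a small constant $\alpha>0$. Let $\Delta_h^s$ be the forward difference of order $s$ and step $h$. Define

$$G_{ij}=(\Delta_h^s\varphi')\big(u_0-(s-1)h+(s+1)(i-j)h\big),\qquad0\le i,j\le k.$$

The diagonal entries equal $Jh^{s-1}+O(h^s)$. Each off-diagonal entry uses points from a single smooth piece, so it is $O(h^s)$. For small $\alpha$, the least singular value of $G$ is therefore at least $|J|h^{s-1}/2$.

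We can also write $G_{ij}=\sum_{l=0}^s(-1)^{s-l}\binom sl\psi(y_{il},y_j')$, where

$$y_{il}=\frac{u_0}2+\big((s+1)i-(s-1)+l\big)h,\qquad y_j'=-\frac{u_0}2+(s+1)jh.$$

For small $\alpha$ these labels lie in $[-B,B]$. Replace $\psi$ in this formula by a kernel of rank at most $k$ with uniform error $e$. The resulting $(k+1)\times(k+1)$ matrix is singular, and it is within $(k+1)2^se$ of $G$ in operator norm. Hence

$$a_k\ge\frac{|J|h^{s-1}}{2^{s+1}(k+1)}\ge ck^{-s}.\qquad∎$$
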